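# Counting the Laps to Perfect Tracking: The Optimal Learning Curve for Smooth Periodic Plants with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic disturbance observer lets a controller with a crude model improve its tracking from lap to lap. We determine how many laps are needed. We consider smooth discrete-time plants with $m$ inputs and $m$ measured outputs that may vary periodically and that forget past inputs at a rate $\rho<1$. The reference must be reachable by an interior, non-resonant input, and bounds on these properties are known. With exact measurements and long periods, the least number of laps that guarantees error $\varepsilon$ is asymptotic to $\sqrt{2m\ln(1/\varepsilon)/\ln(1/\rho)}$, whatever the state dimension. The optimal learning curve is therefore Gaussian in the lap number $k$, namely $\rho^{k^2/2m}$ to leading order in the exponent. A model with mismatch $\gamma$ improves it to $\gamma^k\rho^{k^2/2m}$. A periodic observer with vanishing probes attains this lap count within a factor arbitrarily close to one, even for non-minimum-phase plants and without a model. A matching lower bound holds for all causal controllers, including randomized ones. For arbitrary periods, we determine the count up to constants.

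## I. Introduction

Many control tasks repeat, and a controller can use this to make up for a poor model. Pabon et al. [1] equip Model Predictive Control (MPC) with an observer that stores one disturbance estimate for each point of the period. Their scheme, $\Pi$-MPC, uses a model with six states to bring the error of a simulated soft robot with 9768 states below $0.01$ mm in 50 laps.

Their theorem shows that the error vanishes if the closed loop converges to a periodic trajectory with inactive constraints. It does not say how long this takes. Laps are the main cost of the method, and they are what a designer accepts in exchange for not building a better model. We therefore ask how many laps a given accuracy requires, and how this number depends on the plant and the model.

A fixed observer gain suggests that each lap reduces the error by a constant factor. We show that one can do much better. Every lap gives one new equation at every point of the period. After $k$ laps, these equations can determine the effect of the last $k/m$ inputs. The unexplained part of the plant then has size $\gamma\rho^{k/m}$, and the next lap should reduce the error by this factor. Multiplying the factors gives $\gamma^k\rho^{k^2/2m}$. For long periods, we prove that this curve is attainable and optimal to leading order.

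**Statement of Contributions:** All results concern square, smooth, periodic plants with exponentially fading memory and a reachable, non-resonant reference, as defined in Sec. II. Measurements are exact unless stated otherwise.

1. We design an observer that estimates a periodic disturbance together with its dependence on recent inputs. It uses the same laps for identification and correction.
2. We prove that the resulting controller drives the error to zero while respecting input constraints, and we bound its lap count (Thm. 1). We assume neither closed-loop convergence nor a small mismatch. The constants are independent of the period and the state dimension.
3. We prove a lower bound for every causal controller (Thm. 2). It holds with high probability for a plant drawn from one fixed distribution.
4. The two bounds give the optimal lap count up to constants for every period, and with its exact leading constant for long periods (Cor. 1). The model-free upper bound persists under small bounded noise, down to a constant multiple of the noise level (Prop. 4).

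**Related Work:** Offset-free MPC [2] and repetitive control [3] are the two sources of $\Pi$-MPC. Kuntz and Rawlings [4] remove the assumption of closed-loop stability for setpoint tracking under small mismatch. Krupa et al. [5] treat general references, assuming that the prediction error of the observer vanishes. These works do not ask for the fastest possible convergence.

Iterative learning control [6] usually provides geometric convergence. Newton and quasi-Newton variants [7], [8] can converge faster on a fixed finite horizon. We are not aware of a superlinear rate in this literature that is uniform in the period and matched by a lower bound for all controllers.

The closest rates come from numerical analysis. Rodomanov and Nesterov [9] obtain an exponent quadratic in the iteration count for greedy quasi-Newton methods. For $n$ nonlinear equations, Ye et al. [10] obtain the local rate $(1-1/n)^{k(k-1)/4}$, using derivative information and a good initial Jacobian. In periodic tracking, $n=mN$ for period $N$, so this rate degenerates for long periods. In our rate, the memory length of the plant takes the place of $N$.

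Our observer builds on known ideas. Multipoint secant equations go back to Wolfe [11]. Curtis, Powell and Reid [12] estimate sparse Jacobians from few evaluations, and Carlsson and Cary [13] fit each row of a sparse Jacobian to several past steps. Here the Jacobian is only approximately sparse, the fitted band grows, and the evaluations come from one trajectory without resets. The lower bound uses Gaussian priors, as in information-based complexity [14], and the determinant identity of recursive least squares [15]. Its main step is a volume inequality that telescopes along the trajectory.

**Outline:** Sec. II defines the plants and the lap count. Sec. III constructs the observer, and Sec. IV gives the controller and its guarantee. Sec. V proves the lower bound and combines the results. Sec. VI concludes.

## II. Problem Setup

**Notation:** We write $\|\cdot\|$ for the maximum norm of a vector, the induced norm of a matrix, and the supremum norm of a sequence. The Euclidean norm is $|\cdot|$. A *lap* consists of $N$ time steps, and the *phase* of time $t$ is $t \bmod N$.

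We consider the plant
$$z(t)=g_t(u)+w(t),\qquad t\ge0, \tag{1}$$
with measured output $z(t)\in\mathbb R^m$ and input $u(t)$ in a compact set $\mathcal U\subset\mathbb R^m$. The value $g_t(u)$ is a function of $(u(t),u(t-1),\dots)$, and this function is $N$-periodic in $t\in\mathbb Z$. Inputs at negative times are fixed at known values in $\mathcal U$. The signal $w$ is the transient caused by the unknown initial state. The reference $r$ is $N$-periodic, and the error is $e=z-r$.

Fix $\rho\in(0,1)$. We write $[g]\le M$ if, for all $t$ and all $\mathcal U$-valued sequences $u,v$,
$$\|g_t(u)\|\le M,\qquad \|g_t(v)-g_t(u)\|\le M\sum_{l\ge0}\rho^l\|(v-u)(t-l)\|, \tag{2a}$$
$$\Big\|g_t(v)-g_t(u)-\sum_{l\ge0}G_{t,l}(u)\,(v-u)(t-l)\Big\|\le M\|v-u\|^2, \tag{2b}$$
for some matrices with $\|G_{t,l}(u)\|\le M\rho^l$. This is a smooth, exponential form of fading memory [16].

For an $N$-periodic input $v$, let $\Phi_g(v)=(g_p(v))_{p=0}^{N-1}$ be the periodic response. We call a periodic input $u^\star$ a *$\kappa$-regular solution* for $g$ if
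$$\Phi_g(u^\star)=r,\qquad \|D\Phi_g(u^\star)^{-1}\|\le\kappa,$$
and $\mathcal U$ contains the ball of radius $1/\kappa$ around each $u^\star(t)$. These are quantitative versions of the reachability, rank and inactive-constraint conditions of [1], imposed on the true plant.

The controller has a nominal model $\bar g$ with $[\bar g]\le M$, and a mismatch bound $\gamma\in(0,1]$. The class $\mathcal P$ consists of all plants $(g,w)$ such that

- the mismatch $\Delta=g-\bar g$ satisfies $[\Delta]\le\gamma M$,
- the transient satisfies $\|w(t)\|\le M\rho^t$, and
- $g$ has a $\kappa$-regular solution.

The choice $\bar g=0$, $\gamma=1$ is the model-free case.

**Remark 1.** Consider $x(t+1)=f_t(x(t),u(t))$ and $z(t)=h_t(x(t+1))$, with convex $\mathcal U$, on a closed, bounded, convex, invariant subset of a Banach space. Suppose that $f_t,h_t$ are periodic and bounded, with bounded Lipschitz derivatives, and that $f_t$ is a $\rho$-contraction in $x$. Differences of trajectories satisfy $\|\delta x(t+1)\|\le\rho\|\delta x(t)\|+C\|\delta u(t)\|$. Linearization errors satisfy the same recursion with forcing $C\|\delta u\|^2$. Hence (1)–(2) hold, with $M$ depending on these bounds but not on the dimension. The system may be non-minimum-phase, and it may include a fixed inner controller.

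A *controller* is a measurable rule that chooses $u(t)\in\mathcal U$ from $z(0),\dots,z(t-1)$. It knows $N,r,\mathcal U,\bar g,M,\rho,\kappa,\gamma$. For $0<\varepsilon\le\gamma$, let $K_N(\varepsilon)$ be the least integer $K\ge0$ for which some controller guarantees
$$\|e(t)\|\le\varepsilon\quad\text{for all }t\ge KN$$
on every plant in $\mathcal P$. Define
$$\ell=\frac{\ln\varepsilon}{\ln\rho},\qquad \mu=\frac{\ln\gamma}{\ln\rho},\qquad k_\star=\sqrt{2m\ell+m^2\mu^2}-m\mu. \tag{3}$$
Then $0\le\mu\le\ell$ and $\mu k_\star+k_\star^2/2m=\ell$. Equivalently, $k_\star$ solves $\gamma^k\rho^{k^2/2m}=\varepsilon$.

Throughout, $\eta\in(0,1/4]$ is a free parameter. Constants $C$ and $O(\cdot)$ depend only on $m,\rho,M,\kappa,\mathcal U,\eta$. In particular, they do not depend on $N$, $r$, $\bar g$, $\gamma$ or $\varepsilon$.

## III. Periodic Secant Observer Design

In this section, we construct an observer for the mismatch $\Delta$. We specify the probing signals, show that they are sufficiently exciting (Prop. 1), and bound the estimation error (Prop. 2).

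The observer works in *rounds*, which begin after a time $T_0\ge\mu$. Round $j\ge1$ ends at time
$$T_j=T_{j-1}+s_j+N,\qquad s_j=\lceil\mu+3j/(\eta m)\rceil.$$
Its first $s_j$ steps let transients decay, and its last $N$ steps are recorded. Let $t_{j,p}$ be the recorded time with phase $p$. During round $j$ we apply
$$u(t)=\bar u_j(t)+a_j\pi_j(t), \tag{4}$$
where $\bar u_j$ is a periodic target, computed in Sec. IV, and $\pi_j$ is a probe. The amplitudes are
$$a_j=\frac1{4\kappa}\,\gamma^{\max(j-J,0)}\,\rho^{(1-2\eta)j(j-1)/2m},\qquad j\ge0. \tag{5}$$
The integer $J\ge8m/\eta$ is a large constant, fixed in the proof of Thm. 1. Until then, no constant depends on it. We write $\Lambda_j$ for any quantity of the form $\exp(C\ln^2j)$.

To define the probes, group the rounds into consecutive blocks of $2m$. Block $b\ge1$ uses the frequency $\omega_b=2\pi b\alpha$, where $\alpha=(\sqrt5-1)/2$. Each input channel receives two consecutive rounds of the block. In these rounds, the probe on that channel is $\cos(\omega_bt)$ and then $\cos(\omega_bt+\vartheta)$. The other channels are not probed. For such a pair of rounds $i,i+1$, we choose $\vartheta$ so that
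$$\big|\sin\big(\omega_b(t_{i+1,p}-t_{i,p})+\vartheta\big)\big|\ge1/\sqrt2\quad\text{for all }p. \tag{6}$$
This is possible because $t_{i+1,p}-t_{i,p}$ takes at most two values as $p$ varies. Each value excludes an open half of the circle $\mathbb R/\pi\mathbb Z$, and two open halves do not cover it.

After round $j\ge J$, let $n=\lfloor(j-1)/2m\rfloor$. Let $I_j$ be the set of rounds in the blocks $\eta n<b\le n$, and put $L=L_j=2(n-\lfloor\eta n\rfloor)$. Then $I_j$ has $mL$ elements, all smaller than $j$. Since $n\ge j/2m-1$, every $i\in I_j\cup\{j\}$ satisfies
$$(1-\eta)\frac jm-2\le L\le\frac jm,\qquad i\ge\frac{\eta j}2,\qquad s_i-L\ge\mu+\frac im. \tag{7}$$

**Proposition 1.** *Let $W\in\mathbb R^{mL\times mL}$ have the columns $(\pi_i(t_{i,p}-l))_{l=0}^{L-1}$, $i\in I_j$. For every phase $p$, the matrix $W$ is invertible and $\|W^{-1}\|\le\Lambda_j$.*

*Proof.* See the appendix. ∎

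At each recorded time $t=t_{i,p}$, form the prediction error and the input window
$$y_{i,p}=z(t)-\bar g_t(u),\qquad U_{i,p}=(u(t-l))_{l=0}^{L-1}.$$
For each phase, the observer computes a slope $\hat G_p\in\mathbb R^{m\times mL}$ and a disturbance $\hat d_p\in\mathbb R^m$ from
$$\hat G_p(U_{i,p}-U_{j,p})=y_{i,p}-y_{j,p},\qquad i\in I_j, \tag{8}$$
$$\hat d_p=y_{j,p}-\hat G_pU_{j,p}. \tag{9}$$
With $\hat G_p=0$, equation (9) would be a deadbeat observer for a periodic output disturbance.

The next proposition bounds the estimation error when the probes dominate the errors in the targets. Fix a $2\kappa$-regular solution $u^\star$ for $g$. Let $U_p^\star$ be its window at phase $p$, and let $G_p$ collect the first $L$ derivative matrices of $\Delta_p$ at $u^\star$.

**Proposition 2.** *Let $J$ be sufficiently large and $j\ge J$. Suppose that*
$$\|\bar u_i-u^\star\|\le\rho^{\eta i/2m}a_i\quad\text{for all }1\le i\le j. \tag{10}$$
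*Then, in each round $i\le j$, the inputs lie in $\mathcal U$ and $\|e(t)\|\le Ca_{i-1}$. Moreover, (8) has a unique solution, and*
$$\|\hat G_p-G_p\|\le\Lambda_j\gamma\rho^L,\qquad \|\hat d_p+\hat G_pU_p^\star-\Delta_p(u^\star)\|\le\Lambda_j\gamma\rho^La_j. \tag{11}$$

*Proof.* In round $i$ we have $\|u(t)-u^\star(t)\|\le2a_i\le1/(2\kappa)$, so $u(t)\in\mathcal U$. Define
$$X(t)=\rho^{t-\mu}+\sum_{l\ge0}\rho^l\|(u-u^\star)(t-l)\|.$$
Then $X(t)=\rho X(t-1)+\|u(t)-u^\star(t)\|$, and (2a) gives $\|e(t)\|\le2MX(t)$.

Since $T_0\ge\mu$ and $\mathcal U$ is bounded, there is a constant $C_1\ge2/(1-\rho)^2$ with $X(T_0)\le C_1a_0$. If $X(T_{i-1})\le C_1a_{i-1}$, then within round $i$,
$$X(T_{i-1}+h)\le\rho^hC_1a_{i-1}+\frac{2a_i}{1-\rho}.$$
The right side is at most $C_1a_{i-1}$ for $h\ge1$. Since $a_{i-1}\le\rho^{-\mu-i/m}a_i$, it is at most $C_1a_i$ for $h\ge\mu+i/m+1$. In particular $X(T_i)\le C_1a_i$, so these bounds hold in all rounds $i\le j$ by induction. This proves the bound on $e$.

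Now let $t=t_{i,p}$ with $i\in I_j\cup\{j\}$. By (7), the window $U_{i,p}$ lies within round $i$, and $X(t-L)\le C_1a_i$. In $y_{i,p}=\Delta_t(u)+w(t)$, drop $w$ and replace all inputs outside the window by $u^\star$. By (2a), the value changes by at most $\gamma M\rho^LX(t-L)$. By (2b), linearizing the remaining expression costs at most $4\gamma Ma_i^2$. For large $J$ we have $a_i\le\rho^L$, since $i\ge\eta j/2$ and $L\le j/m$. Thus
$$y_{i,p}=\Delta_p(u^\star)+G_p(U_{i,p}-U_p^\star)+O(\gamma\rho^La_i). \tag{12}$$

The columns $(U_{i,p}-U_{j,p})/a_i$, $i\in I_j$, form a matrix $W+E$. By (10), the entries of $E$ have modulus at most
$$\rho^{\eta^2j/4m}+2a_j/a_{j-1},$$
which is exponentially small in $j$. By Prop. 1, $W+E$ is invertible for large $J$, and its inverse is bounded by $\Lambda_j$. Equations (8) and (12) show that $(\hat G_p-G_p)(W+E)$ has entries $O(\gamma\rho^L)$. This gives the first bound in (11). Finally, (9) and (12) give
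$$\hat d_p+\hat G_pU_p^\star-\Delta_p(u^\star)=(G_p-\hat G_p)(U_{j,p}-U_p^\star)+O(\gamma\rho^La_j),$$
which gives the second. ∎

## IV. Periodic Tracking Controller

We now use the estimates to compute the targets. Their errors will decrease quickly enough to maintain (10).

### A. Target computation

The first target only needs a fixed accuracy.

**Proposition 3.** *For every $\delta>0$, there is an experiment that returns a periodic input $\bar u_1$ within distance $\delta$ of a $2\kappa$-regular solution for $g$. Its number of laps depends only on $\delta,m,\rho,M,\kappa,\mathcal U$. It tolerates measurement noise below a positive level that depends on the same quantities.*

*Proof.* See the appendix. ∎

For a periodic input $v$ with windows $V_p=(v(p-l))_{l=0}^{L-1}$, the corrected model after round $j$ predicts
$$\hat\Phi_j(v)=\big(\bar g_p(v)+\hat d_p+\hat G_pV_p\big)_{p=0}^{N-1}.$$
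The next target is
$$\bar u_{j+1}\in\arg\min\big\{\|\hat\Phi_j(v)-r\|:\ \|v-\bar u_1\|\le\delta\big\}, \tag{13}$$
with ties broken lexicographically.

### B. Controller formulation

The two algorithms below collect the construction. Neither uses the desired accuracy $\varepsilon$.

> **Algorithm 1 (Offline Design)**
> 1. Choose $\eta\in(0,1/4]$.
> 2. Choose $J$ large and then $\delta$ small, as in the proof of Thm. 1.
> 3. Define the rounds, amplitudes and probes as in Sec. III.

> **Algorithm 2 (Online Operation)**
> 1. Obtain $\bar u_1$ from Prop. 3. If necessary, hold it until time $\lceil\mu\rceil$. Let $T_0$ be the last time of this step.
> 2. For $j=1,2,\dots$, apply (4) during round $j$. If $j<J$, keep the target. Otherwise, update the observer by (8)–(9) and the target by (13).

### C. Convergence analysis

**Theorem 1.** *There are $J$ and $\delta$, depending only on $m,\rho,M,\kappa,\mathcal U,\eta$, with the following property. For every plant in $\mathcal P$, Alg. 2 keeps $u(t)\in\mathcal U$ and achieves $e(t)\to0$. For every $0<\varepsilon\le\gamma$, it achieves $\|e(t)\|\le\varepsilon$ whenever*
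$$\frac tN\ge(1+2\eta)k_\star+C\Big(1+\frac\ell N\Big). \tag{14}$$

*Proof.* Let $u^\star$ be the solution given by Prop. 3. We prove (10) for all $j$ by induction. It holds for $j=J$ if $\delta\le\rho^{\eta J/2m}a_J$. This bound does not depend on $\gamma$.

Suppose that (10) holds for some $j\ge J$. For any $v$ feasible in (13), we have $\|v-u^\star\|\le2\delta$. Apply (2b) to $\bar g$, use the first bound in (11), and bound the derivatives of $\Delta$ at lags $l\ge L$ by $\gamma M\rho^l$. This gives
$$\hat\Phi_j(v)-\hat\Phi_j(u^\star)=D\Phi_g(u^\star)(v-u^\star)+O\big((\delta+\Lambda_j\rho^L)\|v-u^\star\|\big).$$
For $J$ large and $\delta$ small, regularity of $u^\star$ therefore yields
$$\|v-u^\star\|\le4\kappa\|\hat\Phi_j(v)-\hat\Phi_j(u^\star)\|.$$
The point $u^\star$ is feasible in (13), so the minimizer satisfies
$$\|\bar u_{j+1}-u^\star\|\le8\kappa\|\hat\Phi_j(u^\star)-r\|. \tag{15}$$
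By (11), (7) and (5), the right side is at most
$$\Lambda_j\gamma\rho^La_j\le\Lambda_j\rho^{\eta j/m-2}a_{j+1}\le\rho^{\eta(j+1)/2m}a_{j+1}.$$
The last inequality holds for all $j\ge J$ once $J$ is large. This completes the induction and fixes $J$ and $\delta$.

Prop. 2 now gives $u(t)\in\mathcal U$, and $\|e(t)\|\le Ca_j$ for all $t>T_j$. Hence $e(t)\to0$.

It remains to count laps. Take $j=\lceil(1+2\eta)k_\star\rceil+C_2$, where $C_2\ge J$ is a sufficiently large integer constant. Since $(1-2\eta)(1+2\eta)^2\ge1$, equations (3) and (5) give $Ca_j\le\varepsilon$. Moreover,
$$T_j\le T_0+jN+j\mu+Cj^2,\qquad T_0\le CN+\mu.$$
Using $\mu\le\ell$, $\mu k_\star\le\ell$ and $k_\star^2\le2m\ell$, we obtain $T_j\le(j+C)N+C\ell$. This proves (14). ∎

### D. Measurement noise

The controller can be stopped at the noise level without losing its speed. We state this for $\gamma=1$, since that class contains the classes with smaller mismatch.

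**Proposition 4.** *Let $\gamma=1$. Suppose that $z$ is measured with arbitrary noise bounded by a known, sufficiently small $\nu>0$, and put $\ell=\ln\nu/\ln\rho$. A modification of Alg. 2 achieves $\|e(t)\|\le C\nu$ at all times after $(1+2\eta)\sqrt{2m\ell}+C(1+\ell/N)$ laps.*

*Proof.* Let $j$ be the last index with $\rho^{j/m}a_j\ge\nu$. It is large when $\nu$ is small. By (5) and the maximality of $j$,
$$j\le(1+2\eta)\sqrt{2m\ell}+C,\qquad a_j\le C\nu\rho^{-2j/m}.$$
Through round $j$, the noise is absorbed by the error term in (12). The proof of Thm. 1 therefore applies up to that round and gives $\|\bar u_{j+1}-u^\star\|\le a_j$.

Now freeze $L$ and the slopes $\hat G_p$, and switch off the probes. Run four more rounds, updating only (9) and (13). Consider such a round $i$, whose target is at distance $\xi\le a_j$ from $u^\star$. At its start, $X=O(a_j)$. Since $s_i-L\ge2j/m$, we have $X(t-L)=O(\xi+\nu)$ at its recorded times. Thus (12) holds with error $O(\rho^L\xi+\nu)$. By the slope bound in (11) and by (15), the next target is at distance at most
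$$\Lambda_j\rho^L\xi+C\nu\le\rho^{j/2m}\xi+C\nu.$$
This is again at most $a_j$, and after four rounds it is $O(\nu)$. Hold the last target. After $\lceil2j/m\rceil$ further steps, $X$ and hence $e$ remain $O(\nu)$. ∎

## V. Lower Bound for All Controllers

We now show that the leading term in (14) cannot be improved for long periods. Counting equations at a single phase is not enough, because a controller can react within a lap and shape the data seen at later phases. We instead bound a product over all phases.

The class must leave room for uncertainty, so we make the following assumption.

**Assumption 1.** Some $g^\circ$ with $[g^\circ-\bar g]\le\gamma M/2$ has a $(\kappa/2)$-regular solution.

For example, this holds with $g^\circ=\bar g$ if the nominal model has such a solution.

**Theorem 2.** *Under Assumption 1, there is a probability distribution on $\mathcal P$ with the following property. For every controller, possibly randomized, every $0<\varepsilon\le\gamma$, and every integer*
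$$0\le K<(1-\eta)k_\star-\frac\ell N-C,$$
*the probability that $\|e(t)\|\le\varepsilon$ for all $t\ge KN$ is at most $2^{-\ell-1}$.*

We construct the distribution (Sec. V-A), prove the volume inequality (Sec. V-B), and derive the lap count (Sec. V-C).

### A. A random plant

Let $\beta=\rho^{1+\eta}$, and fix $\beta<\rho_1<\rho_2<\rho$. Set $e(t)=0$ for $t<0$. For $t\ge0$ with phase $p$, define the plant by
$$e(t)=g^\circ_t(u)-r(t)+b_p+\sum_{l\ge1}\beta^lA_{p,l}\,e(t-l)+\beta^tn_t. \tag{16}$$
The entries of $b_p,n_t\in\mathbb R^m$ and $A_{p,l}\in\mathbb R^{m\times m}$ are independent centered Gaussians with standard deviation $\lambda=c_1\gamma$. Let $\mathcal E_p$ be the event
$$\|b_p\|+\sum_{l\ge1}(\beta/\rho_1)^l\|A_{p,l}\|+\sum_{t\equiv p}(\beta/\rho_1)^t\|n_t\|\le c_0\gamma.$$
Given a constant $c_0>0$, Markov's inequality provides a constant $c_1>0$ for which each $\mathcal E_p$ has probability at least $1/2$. These events are independent, so their intersection $\mathcal E$ has probability at least $2^{-N}$. The distribution in Thm. 2 is the Gaussian law conditioned on $\mathcal E$.

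**Proposition 5.** *If $c_0$ is sufficiently small, then on $\mathcal E$ the plant (16) belongs to $\mathcal P$.*

*Proof.* Extend $b_t$ and $A_{t,l}$ periodically in $t$, and put $F_t(u)=g_t^\circ(u)-r(t)+b_t$. Repeated substitution in (16) gives
$$e(t)=\sum_{l=0}^tR_{t,l}\big(F_{t-l}(u)+\beta^{t-l}n_{t-l}\big),\qquad R_{t,0}=I.$$
For $l\ge1$, the matrix $R_{t,l}$ is periodic in $t$. It is a sum, over the ordered decompositions of $l$ into positive integers, of products of the coefficients in (16). Since $\|\beta^lA_{t,l}\|\le c_0\gamma\rho_1^l$, we obtain, for small $c_0$,
$$\|R_{t,l}\|\le c_0\gamma\rho_1^l(1+c_0\gamma)^{l-1}\le c_0\gamma\rho_2^l.$$
Define
$$g_t(u)=g_t^\circ(u)+b_t+\sum_{l\ge1}R_{t,l}F_{t-l}(u).$$
The maps $F_t$ satisfy (2) with a constant $C$, and $\sum_{h\le l}\rho_2^h\rho^{l-h}\le C\rho^l$. Hence $[g-g^\circ]\le Cc_0\gamma$.

The difference $w(t)=z(t)-g_t(u)$ consists of the terms containing $n$ and the terms with $l>t$. It does not depend on the inputs at times $t\ge0$, and $\|w(t)\|\le Cc_0\rho^t$. For small $c_0$, the mismatch and transient bounds of $\mathcal P$ follow. Lemma 1 in the appendix supplies a $\kappa$-regular solution. ∎

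### B. A volume inequality

Let $\iota_0,\iota_1,\dots$ be orthonormal vectors, and define the regressor
$$x_t=\Big(\big(\beta^le(t-l)\big)_{l\ge1},\ \beta^t\iota_t\Big).$$
It is small when the recent errors are small. The next proposition shows that it cannot be too small throughout a lap.

**Proposition 6.** *There is a constant $c>0$ such that, for every controller and every $k\ge1$,*
$$\max_{(k-1)N\le t<kN}|x_t|\ge(c\gamma)^k\beta^{k^2/2m}$$
*with probability at least $1-2^{-kN}$ under the conditioned law.*

*Proof.* By conditioning on its random seed, we may assume that the controller is deterministic. Put $T=kN$.

*Step 1: three distances.* Let $V_t$ be the span of the vectors $(1,x_s)$ with $0\le s<t$ and $s\equiv t\pmod N$. For $t\ge0$, define
$$\sigma_t=\operatorname{dist}\big((1,x_t),V_t\big),\qquad \tau_t=\operatorname{dist}\big((1,x_t),V_t+\mathbb R(1,0)\big),$$
$$q_t=\operatorname{dist}\big((1,0),V_t+\mathbb R(1,x_t)\big).$$
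Set $q_t=1$ for $t<0$. Then $q_{t-N}=\operatorname{dist}((1,0),V_t)$, and $\tau_t$ is the distance from $x_t$ to the span of the earlier regressors of the same phase. We have $q_t,\tau_t\le|x_t|$ and $\tau_0=1$. The coordinate $\iota_t$ gives $\sigma_t\ge\tau_t\ge\beta^t>0$.

Project $(1,0)$ and $(1,x_t)$ onto $V_t^\perp$. Computing the area of the resulting parallelogram in two ways gives $\sigma_tq_t=q_{t-N}\tau_t$. Multiplying over $0\le t<T$ yields
$$\tau_T\prod_{t=T-N}^{T-1}q_t=\prod_{t=0}^{T-1}\frac{\tau_{t+1}}{\sigma_t}. \tag{17}$$

*Step 2: relating consecutive phases.* Put $\tilde e(t)=\beta^{-t}e(t)$ and
$$Y_t=\big[\tilde e(t-N)\ \cdots\ \tilde e(t-kN)\big]\in\mathbb R^{m\times k}.$$
Since $\beta^{-t}x_t=((\tilde e(t-l))_{l\ge1},\iota_t)$, for $0\le t\le T$ we have
$$\beta^{-2t}\tau_t^2=\min_{\theta\in\mathbb R^k}\Big\{1+|\theta|^2+\sum_{s=0}^{t-1}|\tilde e(s)-Y_s\theta|^2\Big\}.$$
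Coordinates of $\theta$ with index above $t/N$ appear only in the penalty, so they vanish at the minimum.

Let $\theta_t$ be the minimizer, and define
$$P_t=I+\sum_{s=0}^{t-1}Y_s^\top Y_s,\qquad S_t=I+Y_tP_t^{-1}Y_t^\top,\qquad v_t=\tilde e(t)-Y_t\theta_t.$$
Completing the square and applying the matrix determinant lemma give
$$\beta^{-2(t+1)}\tau_{t+1}^2=\beta^{-2t}\tau_t^2+v_t^\top S_t^{-1}v_t,\qquad \det S_t=\frac{\det P_{t+1}}{\det P_t}.$$
Let $o_t$ be a unit eigenvector for the smallest eigenvalue of $S_t$, chosen as a measurable function of $S_t$. This eigenvalue is at most $(\det S_t)^{1/m}$. With $\zeta_t=\beta^to_t^\top v_t/(\lambda\sigma_t)$, it follows that
$$\frac{\tau_{t+1}}{\sigma_t}\ge\beta\lambda|\zeta_t|(\det S_t)^{-1/2m}.$$
Substitute this into (17). The determinants telescope, and we obtain
$$\prod_{t=T-N}^{T}|x_t|\ge(\beta\lambda)^T(\det P_T)^{-1/2m}\prod_{t=0}^{T-1}|\zeta_t|. \tag{18}$$

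*Step 3: the determinant.* The diagonal entries of $P_T$ are $\beta^{-2iN}|x_{iN}|^2$ for $i=0,\dots,k-1$. On $\mathcal E$, Prop. 5 gives $\|e(t)\|\le5M$, so $|x_t|\le B$ for a constant $B\ge1$. By Hadamard's inequality,
$$\det P_T\le B^{2k}\beta^{-Nk(k-1)}. \tag{19}$$

*Step 4: the random factors.* We first use the unconditioned Gaussian law. Equation (16) has the form
$$e(t)=g^\circ_t(u)-r(t)+\Theta_p(1,x_t),$$
where the independent linear maps $\Theta_p$ have independent $\mathcal N(0,\lambda^2)$ entries. Only finitely many entries are involved before time $T$.

Both $u(t)$ and $x_t$ are determined by the errors before time $t$. Each observation therefore reveals the value of one map $\Theta_p$ on a vector chosen from the past. By induction on $t$, the past determines $\Theta_p$ on $V_t$ and leaves its restriction to $V_t^\perp$ with the original Gaussian law. Hence $e(t)$ is conditionally Gaussian with covariance $\lambda^2\sigma_t^2I$.

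The quantities $o_t,Y_t,\theta_t,\sigma_t$ are also determined by the past. Thus $\zeta_t$ is conditionally Gaussian with variance one. Its conditional density is at most $1/\sqrt{2\pi}$, so
$$\mathbb E\big[|\zeta_t|^{-1/2}\mid\text{past}\big]\le1+\frac4{\sqrt{2\pi}}<3.$$
By Markov's inequality, the event $\prod_{t<T}|\zeta_t|<144^{-T}$ has probability at most $4^{-T}$. Conditioned on $\mathcal E$, it has probability at most $2^N4^{-T}\le2^{-T}$.

Outside this event, insert (19) and $|x_T|\le B$ into (18), and take $N$th roots. This gives
$$\max_{T-N\le t<T}|x_t|\ge B^{-k-1}(\beta\lambda/144)^k\beta^{k(k-1)/2m}.$$
Since $\lambda=c_1\gamma$, the claim follows. ∎

### C. The optimal lap count

*Proof of Theorem 2.* Let $k=K+\lceil\ell/N\rceil+1$. Suppose that $\|e(t)\|\le\varepsilon$ for all $t\ge KN$. The earlier errors are bounded, so for $t\ge(k-1)N\ge KN+\ell$,
$$|x_t|\le C(\varepsilon+\beta^\ell)\le C\varepsilon.$$
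If the conclusion of Prop. 6 also holds, then $C\varepsilon\ge(c\gamma)^k\beta^{k^2/2m}$. Taking logarithms gives
$$\ell\le\mu k+(1+\eta)\frac{k^2}{2m}+Ck.$$
For a sufficiently large constant $C'$, the number $k'=(1+\eta)k+C'$ then satisfies $\mu k'+k'^2/2m\ge\ell$. Hence $k'\ge k_\star$. Since $k\le K+\ell/N+2$, we obtain
$$K\ge(1-\eta)k_\star-\ell/N-C.$$
For smaller $K$, the controller can therefore succeed only when the conclusion of Prop. 6 fails. This has probability at most $2^{-kN}\le2^{-\ell-1}$. ∎

**Corollary 1.** *Fix $m,\rho,M,\kappa,\mathcal U$, and let Assumption 1 hold. Uniformly in $N\ge1$ and $0<\varepsilon\le\gamma\le1$,*
$$K_N(\varepsilon)+1=\Theta\Big(k_\star+\frac\ell N+1\Big).$$
*Moreover, $K_N(\varepsilon)/k_\star\to1$ whenever $k_\star\to\infty$ and $\ell/(Nk_\star)\to0$. In particular, for fixed $\gamma$, if $\varepsilon\to0$ and $N/\sqrt{\ln(1/\varepsilon)}\to\infty$, then*
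$$K_N(\varepsilon)\sim\sqrt{\frac{2m\ln(1/\varepsilon)}{\ln(1/\rho)}}.$$

*Proof.* Let $K=K_N(\varepsilon)$. Consider two plants $(g^\circ,\pm w)$, where $w$ has norm $M\rho^{KN}$ at time $KN$ and vanishes at all other times. They receive the same inputs through time $KN$, so $M\rho^{KN}\le\varepsilon$. Hence $K\ge\ell/N-C$. Adding twice this inequality to the bound from Thm. 2 gives
$$3K\ge(1-\eta)k_\star+\ell/N-C.$$
Together with Thm. 1 and $\eta=1/4$, this proves the first claim. For the second, divide the bounds of Thms. 1 and 2 by $k_\star$, pass to the limit, and let $\eta\to0$. The last claim follows from (3). ∎

**Remark 2.** Formula (3) quantifies the exchange between modelling and practice. We have
$$\sqrt{2m\ell}-m\mu\le k_\star\le\sqrt{2m\ell}.$$
A model with mismatch $\gamma$ thus lowers the leading term by at most $m\ln(1/\gamma)/\ln(1/\rho)$ laps, however small $\varepsilon$ is. When $\ell\ll m\mu^2$, we have $k_\star\approx\ell/\mu$, the count for the geometric curve $\gamma^k$. When $\ell\gg m\mu^2$, the model no longer affects the leading term, and a geometric curve needs an unbounded factor more laps than the optimum.

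## VI. Conclusion

We determined how quickly periodic tracking can be perfected on square, smooth, periodic plants with exponentially fading memory and a regular solution. For long periods and exact measurements:

- the optimal learning curve is $\gamma^k\rho^{k^2/2m}$ to leading order in the exponent,
- a periodic observer with secant estimates approaches this exponent arbitrarily closely, and
- the leading term depends on the plant only through its number of inputs, its forgetting rate and its distance from the model.

These are results on lap complexity, and we report no experiments. The additive constants are large, in part because the initial experiment is exhaustive. We enforce input constraints but not state constraints. The lower bound uses plants whose dynamics vary with the phase, so the time-invariant subclass may admit faster learning. The exact constant for short periods also remains open.

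## Appendix

*Proof of Proposition 1.* We use three classical facts about $\alpha=(\sqrt5-1)/2$.

- For every integer $h\ne0$, $\operatorname{dist}(h\alpha,\mathbb Z)\ge1/(3|h|)$.
- The points $\alpha,\dots,s\alpha$ modulo one have discrepancy $O(\ln(s+1)/s)$ [17, Ch. 2, Thm. 3.4].
- By Koksma's inequality, the average of a function over these points differs from its integral by at most its variation times the discrepancy [17, Ch. 2, Thm. 5.1].

Let $Z=\{e^{\pm\mathrm i\omega_b}:\eta n<b\le n\}$. By the first fact, $Z$ has $L$ points, at mutual distances at least $1/(2n)$. The periodic function
$$F(x)=\ln\max\big\{|1-e^{2\pi\mathrm ix}|,\,1/(2n)\big\}$$
has variation $O(\ln j)$ and integral $O(1/n)$ over one period. Apply the other two facts to translates of $F$, separately for the two signs in $Z$. For every $z$ on the unit circle, this gives
$$\Big|\sum_{\zeta\in Z}\ln\max\big\{|z-\zeta|,\,1/(2n)\big\}\Big|\le C\ln^2j.$$
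Each summand is $O(\ln j)$. In a Lagrange polynomial $\prod_{\zeta'\ne\zeta}(z-\zeta')/(\zeta-\zeta')$ for the nodes $Z$, the numerator therefore has modulus at most $\Lambda_j$ on the circle. By the separation of the nodes, the denominator has modulus at least $1/\Lambda_j$. Consequently, every polynomial $Q$ of degree below $L$ is bounded on the circle by $\Lambda_j\max_Z|Q|$, and so are its coefficients.

Now let $x=(x_{l,c})$ be a row vector, indexed by lag and channel, such that all entries of $xW$ have modulus at most one. Put $Q_c(z)=\sum_{l<L}x_{l,c}z^l$. The two rounds of block $b$ on channel $c$ give
$$\big|\operatorname{Re}\big(e^{\mathrm i\phi}Q_c(e^{-\mathrm i\omega_b})\big)\big|\le1$$
for two angles $\phi$. By (6), the sine of their difference has modulus at least $1/\sqrt2$. The subtraction formula for the sine yields $|Q_c(e^{-\mathrm i\omega_b})|\le2\sqrt2$. The same bound holds at the conjugate point, since $Q_c$ is real. Thus all $|x_{l,c}|\le\Lambda_j$.

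It follows that $W$ is invertible and that the entries of $W^{-1}$ are bounded by $\Lambda_j$. Since $mL\le j$, the norm bound follows. ∎

**Lemma 1.** *Let $[g],[g']\le2M$ and $\sup_{t,u}\|g_t(u)-g_t'(u)\|\le h^2$. Suppose that $u'$ is a $\kappa'$-regular solution for $g'$. If $h>0$ is sufficiently small in terms of $M,\rho,\kappa'$, then $g$ has a $2\kappa'$-regular solution within distance $2\kappa'h^2$ of $u'$.*

*Proof.* Put $H=D\Phi_{g'}(u')$. By (2b), the continuous map
$$v\mapsto v-H^{-1}\big(\Phi_g(u'+v)-r\big)$$
has values of norm at most $\kappa'(h^2+2M\|v\|^2)$. For small $h$, it maps the ball of radius $2\kappa'h^2$ into itself. Brouwer's theorem gives a point $u^\star$ within this distance of $u'$ with $\Phi_g(u^\star)=r$. For small $h$, the balls of radius $1/(2\kappa')$ around its values lie in $\mathcal U$.

For $\|v\|=h$, the difference $\Phi_g(u^\star+v)-\Phi_{g'}(u'+v)$ is $O(h^2)$ by the hypothesis and (2a). By (2b), it also equals $(D\Phi_g(u^\star)-H)v+O(h^2)$. Hence $\|D\Phi_g(u^\star)-H\|=O(h)$, and $\|D\Phi_g(u^\star)^{-1}\|\le2\kappa'$ for small $h$. ∎

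*Proof of Proposition 3.* Choose an integer $d$ and a finite $\rho^d$-net $\Gamma\subset\mathcal U$. For each word in $\Gamma^d$, apply its cyclic repetition for $d+1$ laps. In the last of these laps, the latest $d$ inputs at phase $p$ form a cyclic shift of the word, and the shift depends only on $p$. Thus every phase sees every word, at a time $t\ge d$. The experiment takes $(d+1)(\#\Gamma)^d$ laps.

Allow noise of size at most $\rho^d$, and round the measurements to a grid of mesh $\rho^d$, so that only finitely many records can occur. Select any plant $(g',w')\in\mathcal P$ that reproduces the record within $2\rho^d$. The true plant is such a choice.

At the times identified above, $g$ and $g'$ differ by $O(\rho^d)$. At every phase, every input history is within $\rho^d$ of a tested history on its latest $d$ entries. By (2a),
$$\sup_{t,u}\|g_t(u)-g_t'(u)\|\le C\rho^d.$$
Let $\bar u_1$ be a $\kappa$-regular solution for $g'$. For $d$ sufficiently large in terms of $\delta$, Lemma 1 gives the claim. ∎
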